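# Greedy Solutions to the Noah's Ark Problem with Equal Costs and Arbitrary Survival Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract.*—The Noah's Ark Problem (NAP) asks which taxa should be conserved, within a budget, to maximize expected phylogenetic diversity. Hartmann and Steel (2006) proved that the greedy algorithm is optimal if all taxa cost the same and conservation multiplies every extinction probability by the same ratio. We keep equal costs and remove the second assumption. If the ratios take at most $d$ values, the first $dk$ greedy choices are at least as good as any $k$ taxa; the case $d=1$ is their theorem. For arbitrary ratios, fewer than $\frac12k\log_2k+2k$ greedy choices suffice. Both bounds have the best possible leading constant as $k$ grows (with $d$ fixed in the first). Without additional funding, the greedy algorithm obtains at least $7/10$ of the optimal gain, improving the general guarantee of $1-1/e$. For arbitrary rational costs, a different polynomial-time algorithm matches the best affordable set while exceeding the budget by at most one taxon. [Biodiversity conservation; greedy algorithm; Noah's Ark Problem; phylogenetic diversity; resource augmentation.]

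Conservation does not help all taxa equally. An intervention may almost eliminate the risk to one species and only slightly reduce the risk to another. The Noah's Ark Problem of Weitzman (1998) combines these differences with conservation costs and with the phylogenetic diversity (*PD*) of Faith (1992). A natural way to approach it is to keep adding the taxon that most increases expected *PD*. This greedy algorithm is easy to apply, and it produces one priority list for all budgets.

Steel (2005) and Pardi and Goldman (2005) showed that the greedy algorithm is optimal when costs are equal and exactly the conserved taxa survive. Hartmann and Steel (2006, Theorem 1) extended this to uncertain survival, provided that conservation multiplies all extinction probabilities by a common ratio. They also showed that optimality can fail without this condition. Grinberg and Liber (2026) treat a wider class of diversity measures, but in these the contribution of an edge still depends only on the number of selected taxa below it.

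With unrestricted ratios, the equal-cost problem is NP-hard (van Iersel et al., 2024). Dynamic programming solves the NAP in pseudo-polynomial time when conservation guarantees survival (Pardi and Goldman, 2007), and in polynomial time when the numbers of distinct costs and probabilities are fixed (Komusiewicz and Schestag, 2023). Hickey et al. (2008) obtain a fraction $1-\varepsilon$ of the optimal expected *PD* in pseudo-polynomial time, assuming that the conserved survival probabilities are not too small.

For the greedy algorithm itself, the guarantees known to us outside the common-ratio case come from submodularity. After $t$ steps it has a fraction at least $1-(1-1/k)^t$ of the best gain available from $k$ taxa (Nemhauser et al., 1978; see Bordewich and Semple, 2012, for related results on reserve selection). For $k\ge2$ this bound never reaches one. The general bounds on the number of steps needed to reach a target exactly depend on the numerical data (Wolsey, 1982).

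Here we show that, with equal costs, the greedy algorithm catches up with the best $k$ taxa after a number of steps that depends only on $k$ (Theorems 1 and 2). We determine this number asymptotically (Theorem 3), and we improve the guarantee at the original budget (Theorem 4). Variable costs are considered in Appendix 1.

## Expected Phylogenetic Diversity

Let $\mathcal T$ be a rooted tree whose leaves form a set $X$ of $n$ taxa. Edge $e$ has length $\lambda_e\ge0$, and $C_e$ is the set of taxa below it. The set of edges between the root and taxon $j$ is denoted by $P_j$. The *PD* of a set of taxa is the total length of the union of their paths.

Taxa survive independently. Taxon $j$ survives with probability $a_j$ if it is not conserved, and with probability $b_j\ge a_j$ if it is. Its *ratio* $\kappa_j\in[0,1]$ is defined by
$$1-b_j=\kappa_j(1-a_j),$$
and may be chosen freely if $a_j=1$. Write $p_j=1-\kappa_j$ and $\kappa(A)=\prod_{j\in A}\kappa_j$.

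When $S$ is conserved, the expected length lost from edge $e$ is
$$\mu_e(S)=\lambda_e\,\kappa(S\cap C_e)\prod_{j\in C_e}(1-a_j).$$
The total expected loss is $L(S)=\sum_e\mu_e(S)$, so that $\mathbb E(PD|S)=\sum_e\lambda_e-L(S)$. Conserving a further taxon $j\notin S$ multiplies $\mu_e$ by $\kappa_j$ along $P_j$. It therefore increases expected *PD* by
$$\Delta_j(S)=p_j\sum_{e\in P_j}\mu_e(S).\tag{1}$$

## The Noah's Ark Problem and the Greedy Algorithm

Given costs $c_j\ge0$ and a budget $B\ge0$, the NAP is to maximize $\mathbb E(PD|S)$ over sets of total cost at most $B$. Partial conservation is not considered here. With equal costs, the budget is a bound $k\ge1$ on $|S|$.

The greedy algorithm starts from $G_0=\emptyset$ and forms $G_{t+1}$ by adding a taxon $g\notin G_t$ that maximizes $\Delta_g(G_t)$. Ties are broken arbitrarily, and $G_t=X$ for $t\ge n$. Since $X$ is at least as good as any other set, the upper-bound proofs may assume that the algorithm has not run out of taxa.

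Fix a target loss $\ell$. A vector $q$ of real edge weights is a *certificate* for $S$ if
$$\sum_e q_e\,\mu_e(S)\le\ell .$$
If all its entries are at least one, then $L(S)\le\ell$. Our proofs start with a certificate for the empty set and raise its entries as the algorithm proceeds. As in the linear programming analysis of Nemhauser et al. (1978), we take nonnegative combinations of the inequalities expressing greedy choice. Here the coefficients are tracked on each edge separately.

**Lemma 1.** *Let $q$ be a certificate for $G_t$, and let $g$ be the next greedy choice. Choose $y_j\ge0$ for $j\notin G_t$, and put*
$$\gamma=\sum_{j\notin G_t}y_j,\qquad \hat q_e=q_e+\sum_{j\in C_e-G_t}y_jp_j .$$
*Then $q'$ is a certificate for $G_{t+1}$ provided that*
$$q'_e\le\hat q_e\quad(e\notin P_g),\qquad \kappa_gq'_e+p_g\gamma\le\hat q_e\quad(e\in P_g).\tag{2}$$
*In particular, it suffices that $q'\le\hat q$ on all edges and $\gamma\le\hat q$ on $P_g$.*

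*Proof.* Equations (1) and (2) give
$$\sum_e q'_e\mu_e(G_{t+1})\le\sum_e\hat q_e\mu_e(G_t)-\gamma\Delta_g(G_t)=\sum_e q_e\mu_e(G_t)+\sum_jy_j\bigl(\Delta_j(G_t)-\Delta_g(G_t)\bigr).$$
The last sum is nonpositive because $g$ is a greedy choice. The final assertion follows from $\kappa_g+p_g=1$. ∎

Whenever the lemma is used, any $y_j$ that is not specified is zero.

## Scenario 1: Equal Costs and a Limited Number of Ratios

**Theorem 1.** *Suppose that costs are equal and that the ratios $\kappa_j$ take at most $d$ distinct values. Then every set $Z$ of $k$ taxa satisfies*
$$\mathbb E(PD|G_{dk})\ge\mathbb E(PD|Z).$$

For $d=1$ this is Theorem 1 of Hartmann and Steel (2006). Their proof exchanges whole taxa between sets. In the proof below, a greedy choice may replace just the upper part of the path of a taxon, and each path is used up in at most $d$ pieces.

*Proof.* Take $\ell=L(Z)$. For each $z\in Z$ we maintain a *segment* $I_z\subseteq P_z$, which is either empty or a path ending at $z$. Call $z$ *active* if $I_z\neq\emptyset$. We require that no active taxon belongs to $G_t$, and that
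$$q_e=\prod_{z:\,e\in I_z}\kappa_z\tag{3}$$
is a certificate for $G_t$. Both requirements hold initially with $I_z=P_z$.

Suppose that some taxon is active, and let $g$ be the next greedy choice. We shorten one segment and let $q'$ be the resulting vector (3).

*Case 1: $g$ is active.* Empty $I_g$ and take $y=0$. Then $\kappa_gq'_e\le q_e$ on $P_g$, and nothing changes elsewhere. Hence (2) holds.

*Case 2: $P_g$ meets no segment.* Choose any active $z$, empty $I_z$, and take $y_z=1$. On the old segment, $q'_e-q_e=p_zq'_e\le p_z$, so $q'\le\hat q$. On $P_g$ we have $\hat q_e\ge q_e=1=\gamma$. Lemma 1 applies.

*Case 3: $g$ is not active, but $P_g$ meets a segment.* Let $e^*$ be the lowest edge of $P_g$ that lies in a segment, say $I_z$. Among the taxa $j\notin G_t$ with $\kappa_j\le\kappa_g$, choose one whose path shares the most edges with $P_z$. Since $g$ is a candidate, $e^*\in P_j$. If $\kappa_z\le\kappa_g$, then $j=z$. In every case, therefore,
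$$\kappa_j\le\min(\kappa_g,\kappa_z).$$
Replace $I_z$ by $I_z-P_j$ and take $y_j=1$. Only entries on $P_j$ change, and there $q_e\ge\kappa_zq'_e\ge\kappa_jq'_e$. Thus, for $e\in P_j$,
$$\hat q_e\ge\kappa_jq'_e+p_j=1-\kappa_j(1-q'_e)\ge1-\kappa_g(1-q'_e)=\kappa_gq'_e+p_g\ge q'_e .$$
This proves (2) on $P_j$. The edges of $P_g-P_j$ lie below $e^*$, so they have $q_e=q'_e=1$ and satisfy (2) with equality. On all remaining edges $q'_e=\hat q_e$.

It remains to count how often one segment can be shortened. If $z$ stays active after a shortening, the step belongs to Case 3 and $\kappa_g<\kappa_z$. By the choice of $j$, the new segment meets the path of no unselected taxon with ratio at most $\kappa_g$. Any later greedy choice that shortens $I_z$ in Case 3 therefore has a strictly larger ratio than $g$.

At most $d-1$ ratios are smaller than $\kappa_z$, so $I_z$ is empty after at most $d$ shortenings. After at most $dk$ steps all segments are empty, and every entry of the certificate is one. ∎

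## Scenario 2: Equal Costs and Arbitrary Ratios

If all ratios differ, Theorem 1 gives no information. The next bound does not involve them.

**Theorem 2.** *Suppose that costs are equal. For any tree, any survival probabilities, and any set $Z$ of $k$ taxa,*
$$\mathbb E(PD|G_m)\ge\mathbb E(PD|Z),\qquad\text{where } m=\left\lfloor\tfrac12k\log_2k\right\rfloor+2k-1 .$$

The proof gives a bound adapted to the shape of the tree $\mathcal T_Z$ formed by the paths $P_z$, $z\in Z$. For a rooted tree $U$, let $n_v$ be the number of leaves at or below vertex $v$. For each interior vertex other than the root, put
$$m_v=n_v-\max\{n_u:u\text{ is a child of }v\},$$
and let $\Lambda(U)=\sum_vm_v$.

*Proof.* Write $\Lambda=\Lambda(\mathcal T_Z)$. We establish two claims: (i) $2k-1+\Lambda$ greedy steps suffice, and (ii) $\Lambda\le\frac12k\log_2k$.

*Claim (i).* At each interior vertex $v$ of $\mathcal T_Z$ other than the root, join the edge above $v$ to one edge leading to a child with the most leaves. This partitions the edges of $\mathcal T_Z$ into $k$ *chains*, each running down to a leaf. It is the usual heavy-path decomposition (Sleator and Tarjan, 1983). The edges *above* a chain are those between the root and its top vertex.

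Take $\ell=L(Z)$. For each chain $K$ we maintain a set $A_K\subseteq Z-G_t$. Initially it consists of the members of $Z$ below the top edge of $K$, so that $\sum_K|A_K|=k+\Lambda$. We also maintain a certificate $q$ with entries in $[0,1]$, equal to one outside $\mathcal T_Z$, such that
$$q_e\ge\kappa(A_K\cap C_e)\qquad(e\in K).\tag{4}$$
Initially $q_e=\kappa(Z\cap C_e)$. Note that (4) implies $q_e\ge\kappa(A_K)$ on $K$.

Call $K$ *ready* if $q_e\ge\kappa(A_K)$ also holds on every edge above $K$. Chains starting at the root are always ready, so initially at most $k-1$ chains are not ready.

We show that, while some $A_K$ is nonempty, each greedy step allows us either to shrink one of these sets or to make another chain ready. No entry of $q$ will decrease, and ready chains will remain ready. After at most $(k+\Lambda)+(k-1)$ steps all the sets are then empty, and (4) gives $q\equiv1$. Let $g$ be the next greedy choice.

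*Case 1: $g$ belongs to some $A_K$.* Delete it from all these sets and take $y=0$. On $P_g$ put $q'_e=\min(1,q_e/\kappa_g)$, interpreted as one if $\kappa_g=0$. Leave the other entries unchanged. Condition (2) holds.

The right side of (4) loses a factor $\kappa_g$ only on edges of $P_g$, so (4) is preserved. If $g$ belonged to $A_K$, all edges above $K$ lie in $P_g$. Readiness is therefore preserved too.

*Case 2: $g$ belongs to no $A_K$.* We first select a ready chain $K$ with $A_K\ne\emptyset$, and a family $\mathcal F$ of chains that are not ready.

- If $q=1$ throughout $P_g$, choose a chain $K$ with $A_K\neq\emptyset$ whose top vertex is as close to the root as possible. By (4), $q=1$ above $K$, so $K$ is ready. Put $\mathcal F=\emptyset$.
- Otherwise $P_g$ meets $\mathcal T_Z$, and its first edge belongs to a ready chain. Let $K$ be the lowest ready chain meeting $P_g$, and let $\mathcal F$ consist of the chains that $P_g$ meets below $K$. If $A_K$ were empty, then $q$ would equal one on and above $K$. The first chain of $\mathcal F$ would then be ready or, if there were none, $q$ would equal one throughout $P_g$. Hence $A_K\neq\emptyset$.

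Choose $z\in A_K$ whose path shares the fewest edges with $K$. Take
$$y_z=\gamma=\min\Bigl(\{\kappa(A_K-\{z\})\}\cup\{\kappa(A_J):J\in\mathcal F\}\Bigr),$$
and put $q'_e=\min(1,\hat q_e)$. We assert that
$$q'_e\ge\gamma\quad\text{on $K$, above $K$, and on $P_g$}.\tag{5}$$

On an edge of $P_z$ that lies in or above $K$, (4) and readiness give $q_e\ge\kappa(A_K)\ge\kappa_z\gamma$. Hence $\hat q_e=q_e+p_z\gamma\ge\gamma$. This covers all edges above $K$. On $K-P_z$, (4) gives $q_e\ge\kappa(A_K-\{z\})\ge\gamma$. On a chain $J\in\mathcal F$ we have $q_e\ge\kappa(A_J)\ge\gamma$. Every remaining edge of $P_g$ has $q_e=1$. This proves (5), and $q'$ is a certificate by Lemma 1.

If $\gamma=\kappa(A_K-\{z\})$, delete $z$ from $A_K$. By the choice of $z$, every edge $e\in K\cap P_z$ has all of $A_K$ below it. The new right side of (4) on such an edge is therefore $\gamma$, and elsewhere it is unchanged. By (5), inequality (4) is preserved and $K$ remains ready.

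Otherwise $\gamma=\kappa(A_J)$ for some $J\in\mathcal F$. All edges above $J$ lie in $P_g$, so (5) shows that $J$ has become ready.

*Claim (ii).* Put $F(x)=\frac12x\log_2x$. For $x\ge y>0$,
$$F(x)+F(y)+y\le F(x+y).$$
Indeed, with $s=y/(x+y)\le\frac12$, this says that the binary entropy of $s$ is at least $2s$, which follows from concavity. Adding the children of $v$ one at a time, starting with the largest, gives $m_v+\sum_uF(n_u)\le F(n_v)$. Sum over $v$ and use $F(1)=0$. It follows that $\Lambda$ is at most the sum of $F(n_u)$ over the children of the root, which is at most $F(k)$. ∎

### The Necessity of the Additional Choices

Let $M(k)$ be the least $m$ such that $G_m$ is at least as good as every set of $k$ taxa, in every equal-cost NAP and however ties are broken. Define $M_d(k)$ in the same way for problems with at most $d$ ratios.

**Theorem 3.** *For every $k\ge1$,*
$$\tfrac12k\log_2k+\tfrac12(k+1)\le M(k)\le\tfrac12k\log_2k+2k-1 .$$
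*For every fixed $d$, $M_d(k)/k\to d$ as $k\to\infty$.*

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, let $U$ be a rooted tree with a leaf set $Z$ of size $k$, in which each interior vertex other than the root has at least two children. We construct a problem with $k+\Lambda(U)$ taxa in which the greedy algorithm must select every taxon to match $Z$.

Set all $a_j=0$. Each member of $Z$ has pendant length one and ratio $\varepsilon$, where $\varepsilon>0$ is small. For an interior vertex $v$ other than the root, let $h_v$ be the greatest number of edges on a path from $v$ down to a leaf. Attach $m_v$ new taxa, called *decoys*, to $v$ by edges of length zero, and give them the ratio $\kappa_v=2^{-h_v}\varepsilon$. Working upwards, give the edge above $v$ the length
$$\lambda_v=2D_v\kappa_v^{-m_v},$$
where $D_v$ is the greatest distance from $v$ to a leaf below it.

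For fixed $U$, induction gives $\lambda_v+D_v=O(\varepsilon^{1-n_v})$ as $\varepsilon\to0$. This holds at the leaves of $U$, where $\lambda_v=1$ and $D_v=0$. At an interior vertex, $D_v=O(\varepsilon^{1-\max_u n_u})$ and $m_v+\max_un_u=n_v$. Consequently
$$L(Z)=\sum_v\lambda_v\varepsilon^{n_v}=O(\varepsilon).$$
Fix $\varepsilon$ so that $L(Z)<1$. A set that omits a member of $Z$ has loss at least one, and so is worse than $Z$.

Next we show that all decoys of $v$ are selected before any other taxon below $v$. Suppose instead that the first such other taxon, $j$, is selected while a decoy $g$ of $v$ remains. At that time the edge above $v$ has expected loss at least $\lambda_v\kappa_v^{m_v-1}=2D_v/\kappa_v$. Since $\kappa_j\ge2\kappa_v$, Equation (1) gives
$$\Delta_g-\Delta_j\ge(\kappa_j-\kappa_v)\frac{2D_v}{\kappa_v}-D_v\ge D_v>0,$$
contradicting the choice of $j$. The last taxon selected therefore belongs to $Z$, and all $k+\Lambda(U)$ steps are needed.

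For $M(k)$, let $U$ be a stem edge followed by a binary tree that splits its leaves as evenly as possible at every vertex. Then $m_v\ge(n_v-1)/2$ at each of the $k-1$ branching vertices. The sum of $n_v$ over these vertices is the total leaf depth of the binary tree, which is at least $k\log_2k$. Hence $\Lambda(U)\ge\frac12(k\log_2k-k+1)$, as required.

For $M_1(k)$, take $U$ to be a star. For $d\ge2$ and large $k$, put $r=\lfloor k^{1/d}\rfloor$. Join $\lfloor k/r^{d-1}\rfloor$ complete $r$-ary trees of height $d-1$ to the root, each by a stem edge. Fewer than $r^{d-1}\le k/r$ leaves remain, and these are attached directly to the root. The construction uses $d$ ratios, and each of the $d-1$ levels contributes at least $(1-1/r)^2k$ to $\Lambda(U)$. Thus
$$M_d(k)\ge k+(d-1)(1-1/r)^2k=(d-o(1))k.\qquad∎$$

## Scenario 3: Equal Costs and No Additional Funding

When the budget cannot be increased, the certificates bound the fraction of the optimal gain that the greedy algorithm obtains. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest $p_j$. We assume $p_{\max}>0$, since otherwise conservation has no effect.

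**Theorem 4.** *Suppose that costs are equal. Every set $Z$ of $k$ taxa satisfies*
$$\mathbb E(PD|G_k)-\mathbb E(PD|\emptyset)\ \ge\ \max\left\{\frac7{10},\frac{p_{\min}}{p_{\max}}\right\}\bigl(\mathbb E(PD|Z)-\mathbb E(PD|\emptyset)\bigr).$$

The proof uses the function $\psi(u)=u+(1-u)\ln(1-u)$, which increases from $\psi(0)=0$ to $\psi(1)=1$.

**Lemma 2.** *Let $0<u<1$ and $p_1,\dots,p_r\in[0,1]$. There are numbers $s_j\ge0$ with $\sum_js_j\le u-\psi(u)$ such that, for every $i\le r$,*
$$1-\prod_{j\le i}(1-p_j)-\sum_{j\le i}(1-u+s_j)p_j\le\psi(u).\tag{6}$$

*Proof.* Put $v=1-u$, $\pi_i=\prod_{j\le i}(1-p_j)$, and $\rho_i=\max(\pi_i,v)$, with $\pi_0=\rho_0=1$. Define $s_j=v\ln(\rho_{j-1}/\rho_j)$. Then $\sum_js_j\le-v\ln v=u-\psi(u)$.

The left side of (6) equals $\sum_{j\le i}p_j(\pi_{j-1}-v-s_j)$. Its $j$th term is at most $\rho_{j-1}-\rho_j-s_j$, as the following cases show.

- If $\pi_{j-1}\le v$, the term is nonpositive and the bound is zero.
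- If $\pi_j\le v<\pi_{j-1}$, the bound is $\pi_{j-1}-v-v\ln(\pi_{j-1}/v)\ge0$, and the term is $p_j$ times the bound.
- If $\pi_j>v$, the inequality reduces to $-(1-p_j)\ln(1-p_j)\le p_j$, which follows from $\ln x\le x-1$.

These bounds sum to $1-\rho_i+v\ln\rho_i$. This expression is decreasing for $\rho_i\in[v,1]$, so it is at most $1-v+v\ln v=\psi(u)$. ∎

*Proof of Theorem 4.* To obtain a fraction $\alpha$ of the gain, we use the target $\ell=(1-\alpha)L(\emptyset)+\alpha L(Z)$. The two values of $\alpha$ are treated separately.

*Part (i): $\alpha=p_{\min}/p_{\max}$.* We maintain a set $W\subseteq Z-G_t$, initially $Z$, such that $q_e=1-\alpha+\alpha\kappa(W\cap C_e)$ is a certificate. It suffices to delete one member of $W$ at each step.

If the greedy choice $g$ is in $W$, delete it and take $y=0$. Condition (2) is immediate. Otherwise delete a taxon $z\in W$ whose path shares the most edges with $P_g$, and take $y_z=1$. On $P_g-P_z$ we have $q_e=q'_e=1$. On $P_z$, writing $\pi=\kappa((W-\{z\})\cap C_e)$ and using $p_z\ge\alpha p_g$, we have
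$$\hat q_e=q'_e+p_z(1-\alpha\pi)\ge q'_e+\alpha p_g(1-\pi)=\kappa_gq'_e+p_g\ge q'_e .$$
Thus (2) holds again.

*Part (ii): $\alpha=7/10$.* Put $\beta=1/\alpha$ and
$$\varphi(x)=\alpha\int_0^x\left(1+\frac{\psi(u)}{\beta-u}\right)du\qquad(0\le x\le1).$$
The derivative $\varphi'$ is increasing and is at least $\alpha$. We first check that $\varphi(1)<1$. With $v=1-u$ we have $\beta-u=v+\frac37$, and
$$\left(v+\tfrac37\right)\left(1-\tfrac{11}7v+v^2\right)=\tfrac37+v\left(v-\tfrac47\right)^2\ge\tfrac37 .$$
The integrals of $\psi$, $v\psi$, and $v^2\psi$ over $[0,1]$ are $\frac14$, $\frac1{18}$, and $\frac1{48}$. Therefore
$$\int_0^1\frac{\psi(u)}{\beta-u}\,du\le\frac73\left(\frac14-\frac{11}{126}+\frac1{48}\right)=\frac{185}{432}<\frac37,$$
which gives $\varphi(1)<1$.

Now let $W=Z-G_t$. We maintain numbers $x_z\in[0,1]$ for $z\in W$ such that $q_e=1-\alpha H_e$ is a certificate, where
$$H_e=1-\kappa(W\cap C_e)-\sum_{z\in W\cap C_e}(1-x_z)p_z .$$
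Initially all $x_z=1$. If all $x_z=0$, then $H_e\le0$ by the union bound, and the target has been met.

At each step we lower some of the $x_z$, and take $y_z$ to be $\alpha$ times the amount by which $x_z$ is lowered. Then $\hat q_e=1-\alpha\hat H_e$, where $\hat H_e$ is computed from the lowered values.

If $\sum_zx_z\le\beta$, lower all values to zero. Then $\gamma\le1\le\hat q_e$, so the target is met after this step. Otherwise we show that the potential $\sum_{z\in W}\varphi(x_z)$ can be reduced by at least one. The potential is nonnegative and starts below $k$, so this happens at most $k-1$ times, and the theorem follows.

*Case 1: $g\in W$.* Lower $x_g$ to zero, and lower other values until the total reduction is $\beta$. Then $\gamma=1$, and the potential falls by at least $\alpha\beta=1$. Let $H'_e$ be computed from the lowered values and $W-\{g\}$. Off $P_g$ it equals $\hat H_e$. On $P_g$,
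$$\hat H_e=\kappa_g\bigl(1-\kappa((W-\{g\})\cap C_e)\bigr)-\sum_{z\in(W-\{g\})\cap C_e}(1-x_z)p_z\le\kappa_gH'_e .$$
Hence $\kappa_gq'_e+p_g=1-\alpha\kappa_gH'_e\le\hat q_e$, and (2) holds.

*Case 2: $g\notin W$.* By continuity there is $u\in(0,1)$ with $\sum_z\max(x_z-u,0)=\beta-u$. First lower every value above $u$ to $u$.

Next order $W$ as $z_1,z_2,\dots$ by decreasing number of edges shared with $P_g$, and apply Lemma 2 to $p_{z_1},p_{z_2},\dots$. Lower each $x_{z_j}$, if necessary, to $u-s_j\ge0$. This second reduction totals at most $u-\psi(u)$. Lower values further until it is exactly $u-\psi(u)$, which is possible because the original sum exceeded $\beta$.

The total reduction is $\beta-\psi(u)$, so $\gamma=1-\alpha\psi(u)$. For $e\in P_g$, the set $W\cap C_e$ is an initial part of our ordering, and (6) gives $\hat H_e\le\psi(u)$. Thus $\hat q_e\ge\gamma$ on $P_g$, and $\hat q$ is a certificate for $G_{t+1}$. The two reductions lower the potential by at least
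$$(\beta-u)\varphi'(u)+\alpha(u-\psi(u))=\alpha\beta=1.\qquad∎$$

## Remarks

With equal costs, Theorems 1–3 describe what happens as the common-ratio condition is relaxed. For large $k$ and a fixed number of ratios, each additional ratio can require about $k$ further greedy choices. However many ratios there are, the budget need never be multiplied by more than $\frac12\log_2k+2$. The examples establishing sharpness use extreme branch lengths and probabilities, and they do not indicate how the algorithm performs on typical data.

We have not determined the linear term of $M(k)$, or the best constant in Theorem 4. That constant is at most $16/19$. To see this, place four taxa with $a_j=0$ below a stem of length two. Give one of them pendant length zero and $b_j=1$, and give the other three pendant length two and $b_j=\frac12$. All four tie at the first step. If the first is chosen, three greedy steps yield expected *PD* equal to $4$, whereas the other three taxa yield $19/4$.

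Theorems 1 and 2 do not extend to variable costs by selecting for gain per unit cost. Consider a stem of length one whose taxa all have pendant length zero and $a_j=0$. One taxon has cost two and $b_j=1$, and arbitrarily many have cost one and $b_j=0.6$. This rule selects all the cheaper taxa before it matches what a budget of two can achieve.

## Appendix 1

### Variable Costs and One Additional Taxon

If the selection may depend on the budget, one greedy step after a dynamic program suffices. Rounding clade probabilities in such a program is due to Hickey et al. (2008), and the trimming of lists is standard (see Woeginger, 2000). The difference here is that we approximate the *avoidable loss* $R(S)=L(S)-L(X)$, so that the last step removes the whole error.

**Theorem 5.** *For any NAP with rational data, one can find in polynomial time a set $S$ of cost at most $B$ and a taxon $g$ such that $\mathbb E(PD|S\cup\{g\})\ge\mathbb E(PD|Z)$ for every set $Z$ of cost at most $B$.*

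Unless P = NP, the additional taxon cannot be dispensed with, even for equal costs, because that problem is NP-hard (van Iersel et al., 2024).

*Proof.* By merging consecutive edges and inserting edges of length zero, assume that $\mathcal T$ is a binary tree below a stem edge. Let $Q_e(S)$ be the probability that all of $C_e$ becomes extinct. Put $V_e(S)=Q_e(S)-Q_e(X)\ge0$, and let $R_e(S)$ be the sum of $\lambda_fV_f(S)$ over the edges $f$ at or below $e$. Both quantities depend only on $S\cap C_e$, and at the stem $R_e=R$. If $e$ has child edges $f$ and $f'$, then
$$V_e=V_fV_{f'}+Q_{f'}(X)V_f+Q_f(X)V_{f'},\qquad R_e=\lambda_eV_e+R_f+R_{f'}.\tag{7}$$

Put $\theta=1+n^{-2}$. Divide the nonnegative numbers into the classes $\{0\}$ and $[\theta^i,\theta^{i+1})$, $i\in\mathbb Z$. At a pendant edge, list both subsets of $C_e$. At any other edge, form all unions of one set from each child list, and keep a cheapest union for each pair of classes of $(V_e,R_e)$. All values are rationals of polynomial bit length. Only polynomially many classes can therefore occur, and the computation takes polynomial time.

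For every $Z$, the list at $e$ contains a set that costs no more than $Z\cap C_e$ and whose values of $V_e$ and $R_e$ are at most $\theta^{|C_e|-1}$ times those of $Z$. This follows by induction. The coefficients in (7) are nonnegative, so taking a union gives a factor of at most $\theta^{|C_e|-2}$, and trimming contributes one further factor $\theta$.

Among the affordable sets in the final list, choose $S$ with the smallest $R(S)$. Then $R(S)\le\theta^{n-1}R(Z)\le\exp(1/n)R(Z)$ for every affordable $Z$. If $S=X$, there is nothing more to prove. Otherwise the union bound gives
$$R(S)=\sum_e\mu_e(S)\bigl(1-\kappa(C_e-S)\bigr)\le\sum_{j\notin S}\Delta_j(S).$$
A taxon $g\notin S$ maximizing $\Delta_g(S)$ thus gains at least $R(S)/n$, and
$$R(S\cup\{g\})\le(1-1/n)\exp(1/n)\,R(Z)\le R(Z).\qquad∎$$
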